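# Strategyproof Classification Under Constant Hypotheses: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker must choose between the constant positive and the constant negative hypothesis, using labels reported by selfish agents. Meir, Procaccia and Rosenschein (2008) gave a randomized strategyproof 2-approximation for this problem. They showed that when it is run on enough sampled points, its expected risk is at most twice the optimum plus $\epsilon$, even though agents may then lie. We prove this theorem from scratch in a few lines, with no tail bound, no union bound, and no separate treatment of nearly indifferent agents. The resulting sample size is smaller than the original one and does not depend on the number of agents. A further argument shows that three samples per agent suffice, with no additive error.

## Introduction

A learner whose labels come from interested parties faces two sources of error: a sample may misrepresent an agent, and the agent may misreport the sample. The two interact, because an agent with an unrepresentative sample has a reason to lie even to a mechanism that is strategyproof on fixed data.

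Meir, Procaccia and Rosenschein (2008), henceforth MPR, showed that with two constant hypotheses this interaction costs very little. We show that one inequality accounts for both sources of error.

### Motivating Example

Several hospitals must jointly adopt or reject a treatment. Each reviews a sample of its patient files and reports which patients would benefit. Suppose that adoption is best overall. A hospital's report may oppose it because its patients really would not benefit, or because its sample suggests so. If the patient population and the sample both favor adoption, the hospital has nothing to gain by lying. Our proof needs nothing else about its behavior.

### Overview of Models and Results

In the first model, each agent holds a fixed set of points. The best approximation ratio of a strategyproof mechanism is 3 without randomization and 2 with it. We prove these four bounds (MPR's Theorems 5, 7, 9 and 10), with a necessary correction concerning ties in the definition of group strategyproofness.

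In the second model, $m$ points are sampled for each of $n$ agents. MPR's main and most general result, their Theorem 12, bounds the expected risk by $2r^*+\epsilon$ when $m>50\epsilon^{-2}\ln(10n/\epsilon)$, where $r^*$ is the optimal risk. For the same mechanism and under the same assumption, Theorem 9 below gives the bound
$$2r^*+\frac{3}{2\sqrt m}.$$
The whole proof consists of the elementary facts (1) and (2), the one-line Lemma 8, and the proof of Theorem 9 itself. Theorem 11 is an optional strengthening that removes the additive term.

### Related Work

MPR omit the proof of their Theorem 12, but describe its plan: samples should represent the agents faithfully, strongly inclined agents then have no reason to lie, and nearly indifferent agents do little harm. Full proofs appear in the journal version (Meir, Procaccia, and Rosenschein 2012). As we recall it, the argument there follows this plan, using an exponential tail bound and a union bound over the agents; we have not been able to recheck its text. We keep their intuition. However, our inequality holds for *every* sample, so no good event or indifference threshold has to be defined.

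The fixed-data bounds have counterparts in metric voting. The spike mechanism of Feldman, Fiat and Golomb (2016) uses the same function $f$ as Mechanism 2. That inequality (2) suffices for a ratio of 2 is the two-candidate case of Lemma 4 of Anshelevich and Postl (2016). We claim no new idea for fixed data, and the proofs of Theorems 4–6 condense MPR's deterministic arguments and reuse their datasets. Our contribution is the passage to sampled data, through Lemma 8 and inequality (3), together with Theorem 11.

Dekel, Fischer and Procaccia (2010) study the corresponding regression problem. Balkanski and Zhu (2024) study both problems when the mechanism receives advice.

## A Simple Setting

Agent $i\in\{1,\dots,n\}$ holds $m_i\ge1$ points with private labels in $\{+,-\}$, and has weight $w_i=m_i/\sum_j m_j$. A *mechanism* receives reported labels and returns one of the constant concepts $c_+,c_-$. The *subjective risk* $R_i(c)$ is the fraction of agent $i$'s points that $c$ mislabels, and the *global risk* is $R(c)=\sum_i w_iR_i(c)$. Risks refer to the true labels, and are taken in expectation when the output is random.

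Fix a concept $c^*$ of minimum global risk, and write
$$r_i=R_i(c^*),\qquad r^*=R(c^*)=\sum_i w_ir_i.$$
The other concept has subjective risks $1-r_i$. So if $c^*$ is rejected with probability $p$, the subjective and global risks are
$$r_i+p(1-2r_i)\qquad\text{and}\qquad r^*+p(1-2r^*).\tag{1}$$

**Definition 1.** A mechanism is an *$\alpha$-approximation* if its global risk under truthful reports is always at most $\alpha r^*$. It is *strategyproof* (SP) if no agent can lower its subjective risk by lying. It is *group strategyproof* if, whenever a coalition's lie strictly benefits one member, another member strictly loses or is indifferent between $c_+$ and $c_-$.

An agent *votes* for the concept that agrees with most of its reported labels, with ties going to $c_+$. Throughout, $A$ is the set of agents that vote against $c^*$, and
$$a=\sum_{i\in A}w_i.$$
A mechanism is *monotone* if the probability of each concept is a nondecreasing function of the weight voting for it.

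**Lemma 2.** *Monotone mechanisms are group strategyproof, and hence SP.*

*Proof.* If a lie raises the probability of a concept $c$, then some liar has moved its vote to $c$. Its true labels weakly favor the other concept, so it strictly loses or is indifferent. □

**Remark 3.** MPR's wording of group strategyproofness has no exception for indifferent agents, so it agrees with ours when no agent's labels are exactly tied. With ties, no mechanism with a finite ratio satisfies that wording.

To see this, give agent 1 one positive point, agent 2 one negative point, and agent 3 $k$ points of each label. Let $p_0,p_+,p_-$ be the probabilities of $c_+$ when agent 3 reports the truth, all positive, and all negative. Without the exception, the coalitions $\{1,3\}$ and $\{2,3\}$ force $p_+\le p_0\le p_-$. Thus $p_+\le1/2$ or $p_-\ge1/2$. When the corresponding dataset is the true one, the risk is at least $1/2$ while $r^*=1/(2k+2)$.

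This issue does not affect the learning theorem. Balkanski and Zhu (2024) avoid such ties by taking each $m_i$ odd.

### Deterministic Mechanisms

**Mechanism 1**

1. Compute each agent's vote.
2. Return the concept whose voters have the larger weight, with ties going to $c_+$.

**Theorem 4.** *Mechanism 1 is a group strategyproof 3-approximation.*

*Proof.* The mechanism is monotone. Under truthful reports $r_i\ge1/2$ for all $i\in A$, so $a\le2r^*$. If $c^*$ is rejected then $a\ge1/2$. Hence $r^*\ge1/4$, and the risk is $1-r^*\le3r^*$. □

**Theorem 5.** *No deterministic SP mechanism has an approximation ratio below 3.*

*Proof.* Consider any SP mechanism, possibly randomized. Give two agents $2k+1$ points each, and consider the three datasets in which their numbers of positive labels are
$$(2k+1,\;k),\qquad(2k+1,\;0),\qquad(k+1,\;0).$$
Consecutive datasets differ in one agent's labels, and that agent strictly prefers the same concept in both. The output distribution must therefore be the same on all three.

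Let $p$ be the probability of a most likely concept. On the first or the third dataset, this concept makes $3k+1$ errors and the other makes $k+1$. The ratio there is $1+2pk/(k+1)$. For a deterministic mechanism $p=1$, and the ratio tends to 3 as $k\to\infty$. □

### Randomized Mechanisms

**Theorem 6.** *No randomized SP mechanism has an approximation ratio below 2.*

*Proof.* In the preceding proof $p\ge1/2$, so the ratio is at least $1+k/(k+1)$ for every $k$. □

MPR's matching mechanism can be written as follows.

**Mechanism 2**

1. Compute each agent's vote.
2. Return a concept whose voters have weight $t$ with probability
$$f(t)=\begin{cases}\dfrac{t}{2(1-t)}&\text{if }t\le1/2,\\[2ex]1-\dfrac{1-t}{2t}&\text{if }t\ge1/2.\end{cases}$$

The function $f$ increases from 0 to 1, and $f(t)+f(1-t)=1$. Moreover,
$$(1-t)f(t)\le t/2.\tag{2}$$
Indeed, equality holds for $t\le1/2$, and for $t\ge1/2$ the right side exceeds the left by $(2t-1)^2/(2t)$.

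**Theorem 7.** *Mechanism 2 is a group strategyproof 2-approximation.*

*Proof.* The mechanism is monotone, and truthful reports give $a\le2r^*$ as before. It remains to take $\delta=0$ in the following lemma, which holds for arbitrary reports.

**Lemma 8.** *If $\delta\ge0$ and $a\le2(r^*+\delta)$, then Mechanism 2 has global risk at most $2r^*+3\delta$.*

*Proof.* By (1), (2) and $0\le f\le1$, the risk exceeds $r^*$ by
$$f(a)(1-2r^*)\;\le\;f(a)(1-a+2\delta)\;\le\;\frac a2+2\delta\;\le\;r^*+3\delta.$$
This proves the lemma and the theorem. □

## A Learning Theoretic Setting

Now agent $i$ has a distribution $\rho_i$ on an input space $\mathcal X$, and a private labeling $Y_i:\mathcal X\to\{+,-\}$. The risks are
$$R_i(c)=\Pr_{x\sim\rho_i}[c(x)\ne Y_i(x)],\qquad R(c)=\sum_i w_iR_i(c).$$
MPR take $w_i=1/n$, but any positive weights summing to 1 will do. Define $c^*,r_i,r^*,A$ and $a$ as before. Formula (1) still holds, and therefore so does Lemma 8.

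**Mechanism 3**

1. For each agent $i$, draw $m$ independent points from $\rho_i$.
2. Ask each agent to label its points.
3. Run Mechanism 2 on the reports, with weights $w_i$.

Let $R(M_3)$ be the expected global risk, over both the sample and the mechanism's randomization. We make exactly MPR's assumption: *given the samples, an agent that cannot gain by lying tells the truth.* All other agents may report anything.

**Theorem 9.** *Under this assumption, for all $n,m\ge1$,*
$$R(M_3)\le2r^*+\frac{3}{2\sqrt m}.$$
*In particular, for every $\epsilon>0$, taking $m>50\epsilon^{-2}\ln(10n/\epsilon)$ gives $R(M_3)\le2r^*+\epsilon$.*

*Proof.* Fix the samples. Let $\hat r_i$ be the fraction of agent $i$'s sampled points on which $c^*$ disagrees with $Y_i$.

Suppose that $r_i$ and $\hat r_i$ are both below $1/2$. Then the truthful report is a vote for $c^*$. Since $f$ is increasing, (1) shows that this vote minimizes the agent's risk, whatever the others report. So the agent tells the truth, and $i\notin A$. Consequently,
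$$\tfrac12\le\max\{r_i,\hat r_i\}\le r_i+|\hat r_i-r_i|\qquad\text{for all }i\in A.\tag{3}$$

Multiplying by $w_i$ and summing gives $a/2\le r^*+\delta$, where $\delta=\sum_{i=1}^n w_i|\hat r_i-r_i|$. By Lemma 8, the risk is at most $2r^*+3\delta$. Finally, $\mathbb E\,\delta\le1/(2\sqrt m)$, because
$$\mathbb E|\hat r_i-r_i|\le\sqrt{\operatorname{Var}\hat r_i}=\sqrt{\frac{r_i(1-r_i)}m}\le\frac1{2\sqrt m}.$$

The last assertion is trivial for $\epsilon\ge1$, since risks are at most 1. For $\epsilon<1$, the stated sample size exceeds $9/(4\epsilon^2)$, which suffices. □

**Remark 10.** The proof applies to any nondecreasing $f:[0,1]\to[0,1]$ that satisfies $f(t)+f(1-t)=1$ and (2). One example is the proportional-to-squares rule $f(t)=t^2/(t^2+(1-t)^2)$ (Meir, Procaccia, and Rosenschein 2012; Anshelevich and Postl 2016).

This completes the proof of MPR's theorem. With a little more calculation, the additive term disappears.

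**Theorem 11.** *Under the same assumption, $R(M_3)\le2r^*$ for every $m\ge3$.*

*Proof.* We first bound the probability of a misleading sample. Let $q_m(r)=\Pr[\operatorname{Bin}(m,r)\ge m/2]$.

**Lemma 12.** *If $m\ge3$ and $0\le r\le1/2$, then $q_m(r)\le6r^2(1-r)$.*

*Proof.* We add two trials at a time, as in the classical proof of Condorcet's jury theorem. Let $k=\lceil m/2\rceil$. Two more trials change the outcome only if $k-1$ successes are followed by two successes, or $k$ successes by two failures. Hence
$$q_{m+2}(r)-q_m(r)=r^k(1-r)^{m-k+1}\left[\binom m{k-1}r-\binom mk(1-r)\right]\le0,$$
since $\binom m{k-1}\le\binom mk$. Also $q_3(r)\le q_4(r)$, as both events ask for at least two successes. Therefore
$$q_m(r)\le q_4(r)=r^2(6-8r+3r^2)\le6r^2(1-r).\qquad\square$$

We also need $f(t)\le9t/8$. For $t\le1/2$ we have $f(t)\le t$, and for $t\ge1/2$ we have $9t/8-f(t)=(3t-2)^2/(8t)$.

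Now charge the excess risk to the agents in $A$. Put $\gamma_i=f(a)(1/a-2r_i)$ for $i\in A$, and $\gamma_i=0$ otherwise. Since $r^*\ge\sum_{i\in A}w_ir_i$,
$$f(a)(1-2r^*)\le\sum_i w_i\gamma_i,$$
where both sides vanish if $A$ is empty. By (1), it suffices to show that $\mathbb E\,\gamma_i\le r_i$ for every $i$.

If $r_i\ge1/2$, then (2) gives $\gamma_i\le1/2\le r_i$.

If $r_i<1/2$, then whenever $i\in A$,
$$\gamma_i=(1-2r_i)\frac{f(a)}a+2r_i\frac{(1-a)f(a)}a\le\frac98(1-2r_i)+r_i\le\frac98(1-r_i).$$
By (3), such an agent belongs to $A$ only if $\hat r_i\ge1/2$. Lemma 12 now gives
$$\mathbb E\,\gamma_i\le\frac{27}4r_i^2(1-r_i)^2\le r_i,$$
because $r(1-r)^2\le4/27$ on $[0,1]$. □

**Remark 13.** Theorem 11 fails for $m=2$. Take a single truthful agent with $R_1(c_-)=r<1/2$. It votes for $c_+$ with probability $2r-r^2$, so the ratio is $1+(2-r)(1-2r)$, which tends to 3 as $r\to0$.

## Conclusions

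The guarantee for sampled data follows from the same calculation as the guarantee for fixed data. An agent votes against the optimal concept only if its distribution or its sample does, and the risk bound degrades linearly in the resulting slack. This recovers MPR's theorem with a sample size independent of the number of agents. Charging the excess risk agent by agent shows that three samples already give the ratio 2. A natural next question is whether richer concept classes also admit exact ratios with bounded samples.
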